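\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pow}[1]{\mathcal{P}(#1)}
\newcommand{\live}[1]{\overline{#1}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\SimCpx}{\mathsf{SimCpx}_A}
\newcommand{\KPER}{\mathsf{KPER}^{\mathsf{proper}}_A}

\title{Saturated Sets are Simplexes: A Short Proof of the Equivalence
between Chromatic Complexes and Proper Partial Epistemic Frames}
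\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goubault, Ledent and Rajsbaum showed that, over a finite non-empty set of
agents, the category of chromatic simplicial complexes, pure or not, is
equivalent to the category of proper partial epistemic frames, whose morphisms
send each world to a saturated set of worlds. We give a shorter, self-contained
proof, for the same categories and the same two functors. It rests on one
observation: the saturated sets are the stars of simplexes. One axiom for a
morphism then prescribes a map on each facet, and the other says that these
maps agree on overlaps. What remains is a renaming of worlds. The equivalence
lifts to models once their morphisms are closed under composition. An example
shows that this closure is needed in general; for local models it adds nothing.
\end{abstract}

\section{Introduction}

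Epistemic logic describes what the agents of a system know, and its usual
semantics is a set of possible worlds with one indistinguishability relation
per agent~\cite{FHMV}. The topological theory of distributed computing describes
the same systems by simplicial complexes~\cite{HKR}. Carrying an impossibility
argument from one setting to the other requires a dictionary that covers maps as
well as objects, since solving a task amounts to finding a map.

\paragraph{Worlds and views.}
In a simplicial description, a vertex is the view of one agent and is coloured
by that agent. A world is a facet, and an agent confuses two worlds when they
share a vertex of its colour. If every agent takes part in every world, this
gives an equivalence of categories with the proper Kripke frames of the logic
$\mathbf{S5_n}$~\cite{GLR21}.

\paragraph{Agents that may die.}
When processes can crash, a facet may lack some colours. Goubault, Ledent and
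Rajsbaum~\cite{GLR22} extended the equivalence to this case. Their frames have
symmetric and transitive relations, as in the logic $\mathbf{KB4_n}$. The
difficulty lies in the morphisms. A simplicial map can send a facet to a simplex
that lies in several facets, so a morphism of frames has to send a world to a
\emph{set} of worlds, subject to a saturation axiom and a special composition
rule. Their main result~\cite[Theorem~25]{GLR22} is that, for a finite non-empty
set of agents, two explicit functors $\kappa$ and $\sigma$ form an equivalence
between chromatic simplicial complexes and proper frames of this kind.

\paragraph{Contributions.}
We give a shorter proof of that result (Theorem~\ref{thm:main}). The original
proof checks, for each of $\kappa$ and $\sigma$, that it is well defined on
morphisms and preserves composition. It then computes both $\kappa\sigma$ and
$\sigma\kappa$, first on objects and then on morphisms. Ours has three
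ingredients.
\begin{itemize}
\item The saturated sets of worlds of $\kappa(\cC)$ are in bijection with the
simplexes of $\cC$, colour set by colour set (Lemma~\ref{lem:star}).
\item Read through this bijection, the definition of a morphism of frames
\emph{is} the definition of a simplicial map, given one facet at a time
(Proposition~\ref{prop:glue}).
\item A proper frame $M$ differs from $\kappa\sigma(M)$ only in the names of its
worlds (Proposition~\ref{prop:rename}).
\end{itemize}
The well-definedness of $\sigma$ on morphisms, its functoriality and both
natural isomorphisms then follow formally. In particular, we never examine the
complex $\sigma\kappa(\cC)$. The proof uses no earlier result, and it also shows
that the composition rule for proper frames satisfies the axioms of a category.

In Section~\ref{sec:models} we derive the version for models,
\cite[Theorem~29]{GLR22}. That statement needs a small repair, because the
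morphisms of models defined there are not closed under composition
(Example~\ref{ex:composition}). We prove the equivalence for their finite
composites, and for the morphisms as they stand when the models are local
(Theorem~\ref{thm:models}). The theorem on frames is not affected.

\paragraph{Related work.}
The only earlier proof of Theorem~\ref{thm:main} that we know of is the one
in~\cite{GLR22}, and all the definitions in Section~\ref{sec:frames} come from
that paper. The identity~\eqref{eq:star} is implicit in its Propositions~18
and~19, the compatibility on overlaps is checked after its Definition~23, and
Proposition~\ref{prop:rename} follows its Lemma~21 and the first step of its
Theorem~25. What we add is the bijective form of Lemma~\ref{lem:star} and its
use to classify all morphisms at once, which removes the other verifications.
The last step of our proof is the textbook argument that a full, faithful and
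essentially surjective functor is an equivalence~\cite[IV.4]{MacLane}.
Exchanging vertices and facets through their incidence relation goes back to
Dowker~\cite{Dowker}.

Van Ditmarsch~\cite{vD} independently related impure complexes to Kripke models
at the level of objects. Later categorical correspondences concern other
categories: coverings of semi-simplicial sets, matched with single-valued maps
of frames~\cite{GKLR23}; chromatic hypergraphs, which carry an explicit set of
worlds~\cite{GKL24}; and models for belief~\cite{Sink}. The extended
version~\cite{GKLR} of~\cite{GLR22} relates its two classes of models without
proving an equivalence of categories. Nakai, Muramatsu and
Nishimura~\cite{NMN} use the set-valued morphisms to define task solvability,
and quote the equivalence from~\cite{GLR22}.

\section{Background on simplicial complexes and Kripke frames}
\label{sec:background}

Fix a finite non-empty set $A$ of \emph{agents}, also called \emph{colours}.
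Complexes and frames may be infinite.

\paragraph{Chromatic simplicial complexes.}
We begin with the geometric category.

\begin{definition}
A \emph{chromatic simplicial complex} $\cC=\langle V,S,\chi\rangle$ has a set
$V$ of \emph{vertices}, a set $S$ of non-empty subsets of $V$ called
\emph{simplexes}, and a colouring $\chi\colon V\to A$. Singletons are simplexes,
non-empty subsets of simplexes are simplexes, and $\chi$ is injective on each
simplex. A \emph{chromatic simplicial map} is a function on vertices that
preserves colours and sends simplexes to simplexes. These complexes and maps
form the category $\SimCpx$.
\end{definition}

We write $\chi$ for the colouring of any complex, and call the vertex of colour
$a$ in a simplex, if there is one, its \emph{$a$-vertex}. The maximal simplexes
are the \emph{facets}, and $\cF(\cC)$ is the set of facets. By the \emph{star}
of a simplex $X$ we mean the set
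\[
  \St(X)=\{Z\in\cF(\cC)\mid X\subseteq Z\}.
\]
Simplexes have at most $|A|$ vertices, so \emph{every star is non-empty}. If $X$
is a facet, then $\St(X)=\{X\}$.

\paragraph{Kripke frames.}
A \emph{Kripke frame} $\langle W,\sim\rangle$ is a set $W$ of \emph{worlds} with
a binary relation $\sim_a$ for each $a\in A$. It is an \emph{epistemic frame} if
these are equivalence relations. The usual morphisms are the functions on worlds
that preserve every $\sim_a$. The next section relaxes both notions.

\section{Partial epistemic frames and simplicial complexes}
\label{sec:frames}

A small complex will serve as a running example.

\begin{example}
\label{ex:running}
Let $A=\{a,b,c\}$, and name each vertex by its colour and an index. The complex
$\cD$ on the left of Figure~\ref{fig:running} has the facets
$Y_1=\{a_0,b_0,c_0\}$, $Y_2=\{a_0,b_0,c_1\}$ and $Y_3=\{a_1,c_1\}$. In the world
$Y_3$, agent $b$ has crashed, and $c$ cannot tell this world from $Y_2$. The
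star of the edge $\{a_0,b_0\}$ is $\{Y_1,Y_2\}$, the set of worlds that $a$ and
$b$ both confuse with $Y_1$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.3,
  vtx/.style={draw,thick,circle,fill=white,inner sep=1pt,font=\small}]
\draw[thick,fill=black!12] (0,0)--(1.1,0.7)--(1.1,-0.7)--cycle;
\draw[thick,fill=black!12] (2.2,0)--(1.1,0.7)--(1.1,-0.7)--cycle;
\draw[thick] (2.2,0)--node[above]{$Y_3$}(3.5,0);
\node at (0.72,0) {$Y_1$};
\node at (1.48,0) {$Y_2$};
\node[vtx] at (0,0) {$c_0$};
\node[vtx] at (1.1,0.7) {$a_0$};
\node[vtx] at (1.1,-0.7) {$b_0$};
\node[vtx] at (2.2,0) {$c_1$};
\node[vtx] at (3.5,0) {$a_1$};
\node (p) at (5.3,-0.2) {$Y_1$};
\node (q) at (6.8,-0.2) {$Y_2$};
\node (r) at (8.3,-0.2) {$Y_3$};
\path (p) edge node[below]{$a,b$} (q)
      (q) edge node[below]{$c$} (r)
      (p) edge[loop above] node{$a,b,c$} (p)
      (q) edge[loop above] node{$a,b,c$} (q)
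      (r) edge[loop above] node{$a,c$} (r);
\end{tikzpicture}
\caption{The complex $\cD$ and its frame $\kappa(\cD)$. Loops list the agents
that are alive.}
\label{fig:running}
\end{figure}

\subsection{Partial epistemic frames}

\begin{definition}
A \emph{partial epistemic frame} is a Kripke frame $M=\langle W,\sim\rangle$ in
which every $\sim_a$ is symmetric and transitive. The set of agents
\emph{alive} in $w$ is $\live{w}=\{a\in A\mid w\sim_a w\}$. For $U\subseteq A$,
put
\[
  \sat_U(w)=\{u\in W\mid w\sim_a u\text{ for all }a\in U\}.
\]
A set $T\subseteq W$ is \emph{$U$-saturated} if $T=\sat_U(w)$ for some $w\in T$.
The frame is \emph{proper} if $\live{w}\neq\emptyset$ and
$\sat_{\live{w}}(w)=\{w\}$ for every $w\in W$.
\end{definition}

Thus properness asks that each world $w$ have a live agent, and that every other
world be distinguished from $w$ by an agent alive in $w$. Note that $w\sim_a u$
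forces $a$ to be alive in both worlds, and that $\sim_a$ is an equivalence
relation on the worlds where $a$ is alive. We write $[w]_a$ for its classes.

\begin{definition}
\label{def:morphism}
A \emph{morphism} from $M=\langle W,\sim\rangle$ to $N=\langle W',\sim'\rangle$
is a function $f\colon W\to\Pow{W'}$ with the following properties.
\begin{itemize}
\item[(S)] \emph{Saturation:} $f(w)$ is $\live{w}$-saturated for every $w\in W$.
\item[(P)] \emph{Preservation:} if $u\sim_a w$, then $u'\sim'_a w'$ for all
$u'\in f(u)$ and $w'\in f(w)$.
\end{itemize}
Morphisms are composed by the rule $(f'\circ f)(w)=\sat_{\live{w}}(w'')$, for
any choice of $w'\in f(w)$ and $w''\in f'(w')$.
\end{definition}

We write $\KPER$ for the proper partial epistemic frames with these morphisms.
That they form a category will come out of the proof.

\subsection{Equivalence between complexes and proper frames}

\begin{definition}[The functor $\kappa$]
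For a complex $\cC$, the frame $\kappa(\cC)$ has the facets of $\cC$ as worlds,
with $X\sim_a Y$ if and only if $a\in\chi(X\cap Y)$. For a chromatic simplicial
map $g\colon\cC\to\cD$ and a facet $X$ of $\cC$, put $\kappa(g)(X)=\St(g(X))$.
\end{definition}

In words, $X\sim_a Y$ means that both facets have an $a$-vertex and that it is
the same one. So $\sim_a$ is symmetric and transitive, and $\live{X}=\chi(X)$.

\begin{lemma}[Saturated sets are simplexes]
\label{lem:star}
Let $U\subseteq A$ be non-empty. The map $X\mapsto\St(X)$ is a bijection from
the simplexes of $\cC$ with $\chi(X)=U$ to the $U$-saturated sets of
$\kappa(\cC)$. Moreover, for such a simplex $X$,
\begin{equation}
\label{eq:star}
  \St(X)=\sat_U(Z)\qquad\text{for every facet }Z\supseteq X.
\end{equation}
\end{lemma}

\begin{proof}
For $a\in U$, the $a$-vertex of $Z$ is that of $X$, and $Z\sim_a Y$ says that
this vertex lies in $Y$. This is~\eqref{eq:star}, so $\St(X)$ is $U$-saturated.
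Conversely, if $Z\in\sat_U(Z)$ then $U\subseteq\chi(Z)$, and by~\eqref{eq:star}
the set $\sat_U(Z)$ is the star of the face of $Z$ with colours $U$. Finally,
$X$ is determined by its star, being the face with colours $U$ of any member.
\end{proof}

For a facet $X$, the lemma gives $\sat_{\live{X}}(X)=\St(X)=\{X\}$. Since
$\live{X}\neq\emptyset$, the frame $\kappa(\cC)$ is proper. We can now describe
all the morphisms between such frames.

\begin{proposition}
\label{prop:glue}
The map $g\mapsto\kappa(g)$ is a bijection from the chromatic simplicial maps
$\cC\to\cD$ to the morphisms $\kappa(\cC)\to\kappa(\cD)$. It preserves
composition.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:star}, a function $f$ satisfying (S) is the same thing as a
choice, for each facet $X$ of $\cC$, of a simplex of $\cD$ with the same colours
as $X$. Equivalently, it is a family of colour-preserving maps $g_X$, each from
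a facet $X$ onto a simplex of $\cD$, with $f(X)=\St(g_X(X))$.

If $v\in X$ has colour $a$, then every member of the non-empty set $f(X)$ has
$g_X(v)$ as its $a$-vertex. Hence (P) says exactly that
\[
  g_X(v)=g_{X'}(v)\qquad\text{whenever }v\in X\cap X'.
\]
Since every simplex lies in a facet, this holds if and only if the $g_X$ are the
restrictions of one chromatic simplicial map $g$. That map is unique, and then
$f=\kappa(g)$.

For composition, let $h\colon\cD\to\cE$, and choose any $Y\in\kappa(g)(X)$ and
$Z\in\kappa(h)(Y)$. Then $hg(X)\subseteq h(Y)\subseteq Z$, so~\eqref{eq:star}
gives $\sat_{\live{X}}(Z)=\St(hg(X))=\kappa(hg)(X)$.
\end{proof}

\begin{example}
Let $\cC$ have the two facets $X=\{a_0,b_0\}$ and $X'=\{a_0,c_0\}$, and let
$\cD$ be as in Example~\ref{ex:running}. For $f\colon\kappa(\cC)\to\kappa(\cD)$,
saturation forces $f(X)=\{Y_1,Y_2\}$, the star of the only $ab$-edge of $\cD$.
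It allows $f(X')$ to be $\{Y_1\}$, $\{Y_2\}$ or $\{Y_3\}$, the stars of the
three $ac$-edges. Preservation excludes the last choice, where $g_X(a_0)=a_0$
but $g_{X'}(a_0)=a_1$. The other two choices are the two chromatic simplicial
maps $\cC\to\cD$.
\end{example}

We turn to the construction in the opposite direction.

\begin{definition}[The functor $\sigma$]
Let $M$ be a proper partial epistemic frame. The complex $\sigma(M)$ has a
vertex $v^w_a=(a,[w]_a)$ of colour $a$ for each world $w$ and each
$a\in\live{w}$. Its simplexes are the non-empty subsets of the sets
$X_w=\{v^w_a\mid a\in\live{w}\}$. For a morphism $f\colon M\to N$ of proper
frames, put $\sigma(f)(v^w_a)=v^{w'}_a$ for any $w'\in f(w)$.
\end{definition}

Each $X_w$ has at most one vertex of each colour, so $\sigma(M)$ is a chromatic
simplicial complex. The proof of Theorem~\ref{thm:main} will show that the
formula for $\sigma(f)$ makes sense.

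\begin{proposition}
\label{prop:rename}
If $M$ is proper, then $w\mapsto X_w$ is a bijection from the worlds of $M$ to
those of $\kappa\sigma(M)$, and $w\sim_a u$ if and only if $X_w\sim_a X_u$.
\end{proposition}

\begin{proof}
By construction, $w\sim_a u$ if and only if $a\in\chi(X_w\cap X_u)$. Hence
$X_w\subseteq X_u$ if and only if $u\in\sat_{\live{w}}(w)=\{w\}$. The sets $X_w$
are therefore distinct and pairwise incomparable. They are also non-empty, so
they are exactly the facets of $\sigma(M)$.
\end{proof}

The main theorem is now a formal consequence of the two propositions.

\begin{theorem}[Goubault, Ledent and Rajsbaum~\cite{GLR22}]
\label{thm:main}
For every finite non-empty set $A$ of agents, $\kappa\colon\SimCpx\to\KPER$ and
$\sigma\colon\KPER\to\SimCpx$ are functors, and both $\kappa\sigma$ and
$\sigma\kappa$ are naturally isomorphic to the identity.
\end{theorem}

\begin{proof}
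By Proposition~\ref{prop:rename}, a proper frame $M$ becomes $\kappa\sigma(M)$
when each world $w$ is renamed $X_w$, and Definition~\ref{def:morphism} does not
depend on the names of worlds. By Proposition~\ref{prop:glue}, morphisms of
proper frames therefore compose as simplicial maps do. So $\KPER$ is a category,
with identities $w\mapsto\{w\}$, and $\kappa$ is a full and faithful functor.

Renaming is a functor $R$, with $R(M)=\kappa\sigma(M)$ and
$R(f)(X_w)=\{X_{w'}\mid w'\in f(w)\}$. Let $\eta_M\colon M\to R(M)$ be the
identity of $M$ with its target renamed, that is, $\eta_M(w)=\{X_w\}$. Its
inverse is the identity with its source renamed. For $f\colon M\to N$, both
$\eta_N\circ f$ and $R(f)\circ\eta_M$ are $f$ with its target renamed. Thus
$\eta\colon\mathrm{Id}\cong R$ is a natural isomorphism.

By Proposition~\ref{prop:glue}, $R(f)=\kappa(g)$ for a unique map
$g\colon\sigma(M)\to\sigma(N)$. For every $w'\in f(w)$ we have
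$g(X_w)\subseteq X_{w'}$, hence $g(v^w_a)=v^{w'}_a$. So $\sigma(f)$ is well
defined and equals $g$, which gives $\kappa\sigma=R\cong\mathrm{Id}$.

Since $\kappa$ is faithful and $\kappa\sigma$ is a functor, $\sigma$ is a
functor. Since $\kappa$ is also full, $\eta_{\kappa(\cC)}=\kappa(\theta_\cC)$
for a unique isomorphism $\theta_\cC\colon\cC\to\sigma\kappa(\cC)$. The
naturality squares of $\theta$ commute because $\kappa$ sends them to naturality
squares of $\eta$.
\end{proof}

\begin{remark}
Every facet of $\cC$ has all $|A|$ colours exactly when $\kappa(\cC)$ is an
epistemic frame. Between proper epistemic frames, (S) says that $f$ is
single-valued, and (P) is the usual condition on a map of Kripke frames. So
Theorem~\ref{thm:main} restricts to the equivalence of~\cite{GLR21}.
\end{remark}

\section{Partial epistemic models and simplicial models}
\label{sec:models}

To interpret formulas, one labels worlds with atomic propositions. Let $\At$ be
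the disjoint union of sets $\At_a$ of atoms, one for each agent. Two subsets of
$\At$ \emph{agree on} $U\subseteq A$ if they have the same intersection with
$\At_a$ for every $a\in U$.

\begin{definition}[\cite{GLR22}]
A \emph{partial epistemic model} is a partial epistemic frame with a labelling
$L\colon W\to\Pow{\At}$. A morphism $f$ of the underlying frames is a
\emph{model morphism} if the labels of $w$ and $w'$ agree on $\live{w}$ whenever
$w'\in f(w)$.

A \emph{simplicial model} is a chromatic simplicial complex with a labelling
$\ell\colon\cF(\cC)\to\Pow{\At}$. A chromatic simplicial map $g$ is a
\emph{model morphism} if the labels of facets $X$ and $Y$ agree on $\chi(X)$
whenever $g(X)\subseteq Y$.

A \emph{pointed} model has a distinguished world or facet. A morphism of pointed
models must also satisfy $w'\in f(w)$, respectively $g(X)\subseteq Y$, for the
distinguished ones.
\end{definition}

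The functor $\kappa$ keeps labels and points, and $\sigma$ moves them from $w$
to $X_w$. Before stating an equivalence, we must deal with the following
obstacle.

\begin{example}
\label{ex:composition}
Let $a\neq b$ be agents and let $p\in\At_a$. Let $\cC$ have the single facet
$\{a_0\}$, let $\cD$ have the single facet $\{a_0,b_0\}$, and let $\cE$ have the
facets $\{a_0,b_0\}$ and $\{a_0,b_1\}$. Label $\{a_0,b_1\}$ with $\emptyset$ and
the other three facets with $\{p\}$. The inclusions $\cC\to\cD$ and $\cD\to\cE$
are model morphisms. Their composite is not, since $\{a_0\}$ lies in
$\{a_0,b_1\}$. Distinguishing the facets labelled $\{p\}$ gives the same failure
for pointed models.
\end{example}

We therefore take as \emph{arrows}, on both sides, the finite composites of
model morphisms. The failure in the example comes from an agent that does not
know its own atoms, which the locality condition of~\cite{GLR21} rules out. Call
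a partial epistemic model \emph{local} if the labels of $u$ and $w$ agree on
$\{a\}$ whenever $u\sim_a w$, and call a simplicial model $\cC$ local if
$\kappa(\cC)$ is. Both functors preserve locality.

\begin{theorem}
\label{thm:models}
The following hold for simplicial models and proper partial epistemic models,
and also for their pointed versions.
\begin{enumerate}
\item A chromatic simplicial map $g$ is a model morphism if and only if
$\kappa(g)$ is. A morphism of frames $f$ is a model morphism if and only if
$\sigma(f)$ is.
\item With finite composites of model morphisms as arrows, $\kappa$ and $\sigma$
form an equivalence between the two categories of models.
\item Every arrow into a local model is a model morphism. Hence, on local
models, the equivalence holds with the model morphisms themselves as arrows.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $Y\in\kappa(g)(X)$ means $g(X)\subseteq Y$, and $\live{X}=\chi(X)$,
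the conditions on $g$ and on $\kappa(g)$ are the same. The claim for $f$
follows, because $\kappa\sigma(f)$ is $f$ with its worlds renamed.

(2) The isomorphisms $\eta_M$ and their inverses only rename worlds, so they are
model morphisms. By (1), so are the $\theta_\cC$ and their inverses. Also by
(1), both functors send arrows to arrows. The equivalence of
Theorem~\ref{thm:main} therefore lifts to models.

(3) By (1) and (2), it suffices to treat a composite $g=g_n\cdots g_1$ of
morphisms of simplicial models. Given a facet $Z_0$ of the source, choose facets
$Z_i\supseteq g_i(Z_{i-1})$ for $1\le i\le n$. Each $Z_i$ has all the colours in
$U=\chi(Z_0)$, so the labels of $Z_0,\dots,Z_n$ agree on $U$. Any facet
$Z\supseteq g(Z_0)$ satisfies $Z\sim_a Z_n$ for all $a\in U$. By locality, its
label also agrees with these on $U$. The condition on points is preserved by
composition, since $g_1(X)\subseteq Y$ and $g_2(Y)\subseteq Z$ imply
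$g_2g_1(X)\subseteq Z$.
\end{proof}

\section{Conclusion}

In a proper partial epistemic frame, a saturated set of worlds is a simplex in
disguise. With this in hand, the two axioms for a set-valued morphism describe a
simplicial map glued from its restrictions to the facets, and the equivalence
of~\cite{GLR22} follows. The same reading explains the composition rule: it
returns the star of the image simplex. This star may contain facets that contain
the image of no intermediate facet, which is why labels need the extra care
taken in Section~\ref{sec:models}.

\end{document}
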